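# Flow relaxations of polynomial size approach the hypergraphic Steiner tree relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Polzin and Vahdati Daneshmand proved that, for the Steiner problem in undirected networks, the multicommodity flow relaxation is at least as strong as the classical tree relaxations. For the hypergraphic relaxation, a tree relaxation of exponential size, the order is reversed. We show that flow relaxations catch up with it. Extending the common-flow relaxation from pairs to sets of $k$ terminals yields at least $1-O(k^{-1/12})$ times the hypergraphic bound. A hashed version reaches the factor $1-\varepsilon$ with size $2^{O(\varepsilon^{-15})}n^7$, whereas the known construction has size $n^{2^{\Theta(1/\varepsilon)}}$. In particular, there is a relaxation of size $O(n^8)$ that is at least as strong as the common-flow relaxation, attains $1-O((\log n)^{-1/15})$ times the hypergraphic bound on every instance, and has integrality gap at most $\ln 4+o(1)$. The loss is optimal up to the exponent of $\log n$: every linear relaxation of polynomial size whose constraints do not depend on the costs misses the hypergraphic bound by a fraction $\Omega((\log n)^{-4})$ on some instance.

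*Keywords:* Steiner problem; Relaxation; Lower bound; Extended formulation

## 1. Introduction

The Steiner problem asks for a cheapest tree that contains a given set of terminals in a weighted graph. Polzin and Vahdati Daneshmand [18] sorted its linear relaxations into a flow class and a tree class. Their main theorem [18, Theorem 11] states that the directed cut relaxation $LP_C$, which is equivalent to the multicommodity flow relaxation, is at least as strong as the tree relaxation $LP_{\vec T}$. They also introduced the common-flow relaxation $LP_{F^2}$ as the strongest relaxation of polynomial size known to them.

The tree class has a much stronger member, the relaxation $LP_H$ by spanning trees in a hypergraph, which goes back to Warme [22]. It is strictly stronger than $LP_C$ [19], although the two agree on restricted classes of graphs [8,10]. Its integrality gap is at most $\ln 4$ [13]. For $LP_C$, the bound $1.9988$ of [6] has been improved to $1.898$ [16].

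However, $LP_H$ has exponential size and is strongly NP-hard to solve [13]. The known way to come within a factor $1-\varepsilon$ of it is to enumerate all components with at most $2^{\lceil1/\varepsilon\rceil}$ terminals [2,5]. This gives size $n^{2^{\Theta(1/\varepsilon)}}$, so a fixed polynomial size guarantees only a constant factor. Hierarchies of stronger flow relaxations have been proposed [12,17], but we know of no proof that they approach $LP_H$ at a rate independent of the instance.

We extend the theorem of [18] to $LP_H$, with a loss that tends to zero, and we show that some loss is necessary.

- The extension $LP_{B^k}$ of $LP_{F^2}$ to sets of $k$ terminals has value at least $(1-O(k^{-1/12}))\,v(LP_H)$ (Theorem 7).
- A hashed version has size $2^{O(\varepsilon^{-15})}n^7$ and value at least $(1-\varepsilon)\,v(LP_H)$ (Theorem 11, after rescaling $\varepsilon$). Hence size $O(n^8)$ suffices for the factor $1-O((\log n)^{-1/15})$ (Corollary 11.1).
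- If the constraints are independent of the costs, the factor $1-\varepsilon$ requires size $2^{\Omega(\varepsilon^{-1/4})}$ (Theorem 12).

These results concern the strength and size of relaxations; they give no new approximation ratio. Algorithms with ratio below $\ln4$ have appeared recently [14,15]. Li, Zeng, Zhang and Zhang [15] reach $1.288$ by reducing to instances in which the edge costs of a terminal minimum spanning tree have bounded ratio. For those instances they give a set partitioning program with gap at most $1.288$. The degree of its size bound grows with that ratio and with the accuracy. We do not improve their constant.

### 1.1. Definitions

Let $G=(V,E,c)$ be a connected undirected network with $n$ vertices and costs $c>0$. The terminals are $R=\{z_1,\dots,z_r\}$, where $r\ge3$. The root is $z_1$, and $R_1:=R\setminus\{z_1\}$. A *Steiner tree* is a subtree that contains $R$ and whose leaves are terminals. For $K\subseteq V$, let $\operatorname{st}(K)$ be the least cost of a tree containing $K$. We write $K+v$ for $K\cup\{v\}$, and $d_v$ for the distance from $v$ to $R$.

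The set $A$ contains both orientations of every edge. The arcs entering and leaving $W\subseteq V$ form $\delta^-(W)$ and $\delta^+(W)$. The *excess* of $y\in\mathbb R^A$ in $W$ is
$$\operatorname{ex}(y,W):=y(\delta^-(W))-y(\delta^+(W)).$$

A *relaxation* is a system of linear constraints that depends on the graph and the terminals, but not on $c$. Its variables include $X\in\mathbb R^E$, and the incidence vector of every Steiner tree extends to a feasible solution. In directed formulations, $X_{uv}=x_{uv}+x_{vu}$. The value $v(LP)$ is the minimum of $cX$, and the *size* is the number of variables and constraints.

Throughout, $\varepsilon=1/M$, where $M$ is an integer that is at least an absolute constant $M_0\ge10^4$. The constant is fixed in Section 4.1.

## 2. Flow formulations

In this section, we recall the common-flow relaxation and extend it to larger sets of commodities.

### 2.1. The common-flow formulation

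The relaxation of [18] has nonnegative arc vectors $x\le1$, $y^t$ and $\check y^{st}$, for distinct $s,t\in R_1$:

$$\boxed{LP_{F^2}}\qquad cx\to\min,$$
$$y^t\text{ is a unit flow from }z_1\text{ to }t,$$
$$\check y^{st}\le y^s,\qquad \check y^{st}\le y^t,\qquad y^s+y^t-\check y^{st}\le x,$$
$$\operatorname{ex}(\check y^{st},z_1)\ge-1,\qquad \operatorname{ex}(\check y^{st},v)\ge0\quad(v\ne z_1),$$
$$\operatorname{ex}(x,v)\le0\quad(v\notin R).$$

### 2.2. Branching flows

Let $\Gamma$ be a finite set of *labels*. Each arc of a tree will carry a set of labels, and this set is split at nonterminals. The variables record what happens to at most $k$ labels at a time. This combines the recursion of Dreyfus and Wagner [9], which underlies linear programs for few terminals [11,21], with consistency constraints in the style of Sherali and Adams [20].

A *$k$-branching flow* has the following nonnegative variables for each $Q\subseteq\Gamma$ with $|Q|\le k$:

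- $f_e(Q,S)$, for $e\in A$ and $S\subseteq Q$;
- $g_v(Q,S,S')$, for $v\notin R$ and disjoint $S,S'\subseteq Q$.

For $|Q|<k$ and $\gamma\notin Q$, they satisfy
$$f_e(Q,S)=f_e(Q+\gamma,S)+f_e(Q+\gamma,S+\gamma),\tag{1.1}$$
$$g_v(Q,S,S')=g_v(Q+\gamma,S,S')+g_v(Q+\gamma,S+\gamma,S')+g_v(Q+\gamma,S,S'+\gamma).\tag{1.2}$$
For every $v\notin R$ and all $S\subseteq Q$, they also satisfy
$$\begin{aligned}
\sum_{e\in\delta^-(v)}f_e(Q,S)-\sum_{e\in\delta^+(v)}f_e(Q,S)
={}&\sum_{S'\subseteq S}g_v(Q,S',S\setminus S')\\
&-\sum_{S'\subseteq Q\setminus S}\bigl(g_v(Q,S,S')+g_v(Q,S',S)\bigr).
\end{aligned}\tag{1.3}$$
Nothing is required at terminals. The system has size $O(|E|(3|\Gamma|+3)^k)$.

The *load* of the branching flow is $x_e:=f_e(\emptyset,\emptyset)$. The *flow of label* $\gamma$ is $y^\gamma_e:=f_e(\{\gamma\},\{\gamma\})$. By (1.3), $y^\gamma$ has zero excess at nonterminals.

Consider an arborescence whose root and leaves are terminals. Suppose its arcs carry sets $S_e\subseteq\Gamma$ such that, at each nonterminal, the entering set is the disjoint union of the leaving sets. Put $f_e(Q,S)=1$ if $e$ is in the arborescence and $S=S_e\cap Q$, and $f_e(Q,S)=0$ otherwise. At a nonterminal with $i$ leaving arcs, let $g_v$ record $i-1$ successive splits into two parts. This gives a branching flow. Nonnegative combinations of branching flows are again branching flows.

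For $k\ge2$, we define
$$\boxed{LP_{B^k}}\qquad cx\to\min,$$
$$(x,y,\check y)\text{ is feasible for }LP_{F^2},$$
$$(f,g)\text{ is a $k$-branching flow on }\Gamma=R_1\text{ with load }x\text{ and label flows }y^t,$$
$$\check y^{st}_e=f_e(\{s,t\},\{s,t\}).$$
This is a relaxation: orient a Steiner tree away from $z_1$, and let $S_e$ be the set of terminals reached through $e$.

### 2.3. Inequalities of small depth

Let $F$ be a function on subsets $S\subseteq\Gamma$ that is a linear combination of indicators $[S\cap Q=S_0]$ with $|Q|\le k$. Define $\langle f_e,F\rangle$ by substituting $f_e(Q,S_0)$ for each indicator.

This is well defined. The functions $[B\subseteq S]$ with $|B|\le k$ form a basis. By (1.1), the linear map sending them to $f_e(B,B)$ sends $[S\cap Q=S_0]$ to $f_e(Q,S_0)$. In the same way, (1.2) defines $\langle g_v,\cdot\rangle$ for functions of two disjoint sets. Constraint (1.3) becomes
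$$\sum_{e\in\delta^-(v)}\langle f_e,F\rangle-\sum_{e\in\delta^+(v)}\langle f_e,F\rangle=\langle g_v,\;F(S\cup S')-F(S)-F(S')\rangle.\tag{2}$$

The *position* of a label tells which of the argument sets, if any, contains it. A function is *additive* if it is a sum of terms, each depending on the position of at most one label. It has *depth* $D$ if it is the sum of an additive function and a function computed by a decision tree that inspects at most $D$ positions. A sum of functions of depths $D$ and $D'$ has depth $D+D'$.

**Lemma 1.** *If $F\ge0$ has depth $k-1$, then $\langle f_e,F\rangle\ge0$. The same holds for $\langle g_v,\cdot\rangle$ and functions of two disjoint sets.*

**Proof.** On the inputs that reach a given leaf of the decision tree, $F$ is a constant plus terms depending on one uninspected label each. Shift every such term to have minimum zero. The constant is then the minimum of $F$ on these inputs, so it is nonnegative. Summing over the leaves expresses $F$ as a nonnegative combination of indicators involving at most $k$ labels. □

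## 3. Tree formulations

In this section, we state the hypergraphic relaxation and put its dual into a convenient form.

### 3.1. The hypergraphic formulation

There is a variable $x_K\ge0$ for each $K\subseteq R$ with $|K|\ge2$:
$$\boxed{LP_H}\qquad \sum_K\operatorname{st}(K)\,x_K\to\min,$$
$$\sum_K(|K|-1)\,x_K=r-1,\tag{3.1}$$
$$\sum_K(|K\cap W|-1)^+x_K\le|W|-1\qquad(\emptyset\ne W\subseteq R).\tag{3.2}$$
These are the spanning tree constraints (5.4) and (5.5) of [18], written for hyperedges.

The usual objective uses the cheapest full component on $K$. Its cost equals $\operatorname{st}(K)$ after the standard step of taking the metric closure and adding a nonterminal copy of every terminal. See [8] for equivalent formulations. We have $v(LP_C)\le v(LP_H)$ by [19], and $\operatorname{st}(R)\le\ln4\cdot v(LP_H)$ by [13].

### 3.2. Clusters

The next lemma is the known description of the dual by a chain of partitions (cf. [8]), followed by geometric rounding.

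**Lemma 2.** *There are $\theta_0>0$ and finitely many partitions $\mathcal P_0,\mathcal P_1,\dots$ of $R$, each coarsening its predecessor, with the following properties. Put $\theta_j=\theta_0(1+\varepsilon)^j$, $w_0=\theta_0$, and $w_j=\theta_j-\theta_{j-1}$ for $j\ge1$. Let $n_j(K)$ be the number of classes of $\mathcal P_j$ that meet $K$. Then*
$$\sum_jw_j(n_j(K)-1)\le\operatorname{st}(K)\quad(\emptyset\ne K\subseteq R),\qquad \sum_jw_j(n_j(R)-1)\ge\frac{v(LP_H)}{1+\varepsilon}.$$

**Proof.** For $\lambda\in\mathbb R$ and $\xi\ge0$, put
$$h(K)=\lambda(|K|-1)-\sum_W\xi_W(|K\cap W|-1)^+.$$
The dual of $LP_H$ maximizes $h(R)$ subject to $h(K)\le\operatorname{st}(K)$. Its value is positive, so $\lambda>0$ at an optimum.

Among the optimal solutions with given $\lambda$ and given $\sum\xi_W$, choose one that maximizes $\sum\xi_W|W|^2$. Its support is laminar. Otherwise, move weight from two intersecting, incomparable sets to their intersection and union. This preserves $h(R)$, increases no $h(K)$ by the convexity of $(\,\cdot-1)^+$, and increases $\sum\xi_W|W|^2$.

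For $\theta<\lambda$, let $\mathcal P(\theta)$ consist of the maximal support sets $W$ with $\sum_{W'\supseteq W}\xi_{W'}\ge\lambda-\theta$, together with the remaining singletons. For $\theta\ge\lambda$, put $\mathcal P(\theta)=\{R\}$. Let $n(\theta,K)$ count the classes that meet $K$. A support set $W$ is such a maximal set for an interval of $\theta$ of length $\xi_W$. Therefore
$$h(K)=\int_0^\infty(n(\theta,K)-1)\,d\theta-\int_{-\infty}^0(|K|-n(\theta,K))\,d\theta.$$
For $K=R$, the first integral is thus at least $v(LP_H)$. For general $K$, form $K'\subseteq K$ by keeping one terminal from each class of $\mathcal P(0)$ that meets $K$. This preserves the first integral and makes the second zero. So the first integral is at most $\operatorname{st}(K')\le\operatorname{st}(K)$.

Choose $\theta_0>0$ such that $\mathcal P(\theta)$ is constant on $[0,\theta_0]$. Put $\mathcal P_j=\mathcal P(\theta_j)$, up to the first $\theta_j\ge\lambda$. Since $n(\theta,K)$ is nonincreasing in $\theta$, the first integral lies between $\sum_jw_j(n_j(K)-1)$ and $1+\varepsilon$ times this sum. □

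A *cluster* is a pair $a=(j,C_a)$ with $C_a\in\mathcal P_j$ and $z_1\notin C_a$. Its *level* is $j$, and we put $w_a=w_j$ and $\theta_a=\theta_j$. It *meets* or *contains* whatever $C_a$ does. Let $\mathcal C$ be the set of clusters. For $\emptyset\ne K\subseteq R$, $z\in R$ and $\theta\ge0$, Lemma 2 and $\sum_{i\le j}w_i=\theta_j$ give
$$\sum_{a\in\mathcal C}w_a\ge\frac{v(LP_H)}{1+\varepsilon},\tag{4.1}$$
$$\sum_{a\text{ meets }K,\ z\notin C_a}w_a\le\operatorname{st}(K+z),\tag{4.2}$$
$$\theta_j(n_j(K)-1)\le\operatorname{st}(K),\tag{4.3}$$
$$\sum_{a:\ z\in C_a,\ \theta_a\le\theta}w_a\le\theta.\tag{4.4}$$

## 4. Relationship between the two classes

In this section, we turn the clusters into a lower bound on the cost of a branching flow. We construct a potential for every vertex and every set of clusters. It changes slowly along edges, is superadditive at nonterminals, and is additive at terminals. The main difficulty is to obtain these properties from inequalities of small depth.

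### 4.1. A game on clusters

We use the parameters
$$\Delta=4M^2,\qquad N^*=(M+1)\Delta,\qquad\eta=\varepsilon^{11/2},\qquad L=2+\Bigl\lfloor\frac{\ln(8/(\varepsilon\eta))}{\ln(1+\varepsilon)}\Bigr\rfloor,$$
$$D_0=LN^*M,\qquad D_1=\lceil8/(\varepsilon\eta)\rceil,\qquad D=D_0D_1.$$
For $d>0$, at most $L$ levels satisfy $\eta d\le\theta_j\le8d/\varepsilon$. Since $L=O(M\log M)$ and $D=O(M^{23/2}\log M)$, we can fix $M_0$ so that all $M\ge M_0$ satisfy
$$2\eta LN^*\le\varepsilon,\qquad3D+1\le M^{12}.\tag{5}$$

For $S\subseteq\mathcal C$ and $1\le N\le N^*$, let $B_N(S)$ be the set of all $b\in[0,1]^{\mathcal C}$ such that $b_a\le\varepsilon$ for $a\in S$ and the entries on each level sum to at most $N$. Define *tolls*
$$\tau_a(d)=\min\{w_a,\;2\eta(d-\varepsilon\theta_a/8)^+\},\qquad\tau(d,b)=\sum_a\tau_a(d)\,b_a.$$
The function $\tau_a$ has slope $0$ or $2\eta$, and the latter occurs only where $\eta d\le\theta_a\le8d/\varepsilon$. By (5), every $b\in B_N(S)$ therefore satisfies
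$$|\tau(d,b)-\tau(d',b)|\le\varepsilon|d-d'|,\qquad0\le\tau(d,b)\le\varepsilon d.\tag{6}$$

For $v\in V$ and $\emptyset\ne K\subseteq R$, put
$$P_v(K,b)=\sum_{a\text{ meets }K}w_a(1-b_a)-(1+\varepsilon)\operatorname{st}(K+v),$$
$$\Phi_v^N(S)=\min_{b\in B_N(S)}\ \max_K\ \bigl(P_v(K,b)+\tau(d_v,b)\bigr).$$
One player connects $v$ to some terminals and collects the weights of the clusters reached. The other player may block a limited number of clusters, but can do little to those in $S$.

Call $K$ *short* for $v$ if $\operatorname{st}(K+v)\le3d_v/\varepsilon$. For $z\in R$, put $\mu_z(S)=\sum_{a\in S,\ z\in C_a}w_a$.

**Lemma 3.** *Let $z$ be a terminal nearest to $v$.*

(a) *For every $b$, the maximum of $P_v(K,b)$ is attained by a short set.*

(b) $|\Phi_v^N(S)-(1-\varepsilon)\mu_z(S)|\le2d_v$. *In particular, $\Phi_z^N=(1-\varepsilon)\mu_z$.*

(c) $|\Phi_u^N(S)-\Phi_v^N(S)|\le(1+2\varepsilon)c_{uv}$ *for every edge $uv$.*

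**Proof.** Put $m(b)=\sum_{a:\,z\in C_a}w_a(1-b_a)$. By (4.2) and $\operatorname{st}(K+z)\le\operatorname{st}(K+v)+d_v$,
$$P_v(K,b)\le m(b)+d_v-\varepsilon\operatorname{st}(K+v).$$
The short set $\{z\}$ has $P_v(\{z\},b)=m(b)-(1+\varepsilon)d_v$. This proves (a).

At most one cluster per level contains $z$, so the minimum of $m(b)$ over $B_N(S)$ is $(1-\varepsilon)\mu_z(S)$. The two estimates above and (6) now give (b).

Along an edge $uv$, both $\operatorname{st}(K+v)$ and $d_v$ change by at most $c_{uv}$. With (6), this gives (c). □

The payoff is affine in $b$. By Lemma 3(a) and the minimax theorem, there is a distribution on short sets whose expected payoff is at least $\Phi_v^N(S)$ against every $b\in B_N(S)$. We call such a distribution *optimal*.

**Lemma 4.** *If $v\notin R$, $S_1\cap S_2=\emptyset$ and $N+\Delta\le N^*$, then*
$$\Phi_v^{N+\Delta}(S_1)+\Phi_v^{N+\Delta}(S_2)\le\Phi_v^N(S_1\cup S_2)+3\varepsilon d_v.$$

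**Proof.** Write $d=d_v$. Call a cluster *high* if $\theta_a>\varepsilon d$, and *low* otherwise. Let $b$ attain $\Phi_v^N(S_1\cup S_2)$. For nonempty $K_1,K_2\subseteq R$, let $O(K_1,K_2)$ be the sum of $w_a(1-b_a)$ over the high clusters that meet both sets. We claim that
$$P_v(K_1,b)+P_v(K_2,b)-O(K_1,K_2)\le\max_KP_v(K,b)+\varepsilon d.\tag{7}$$
There are two cases.

(I) No low cluster meets both sets. Then the left side is at most $P_v(K_1\cup K_2,b)$, because trees for $K_1+v$ and $K_2+v$ share the vertex $v$.

(II) A low cluster $a_0$ meets both sets. Choose $z'\in K_2\cap C_{a_0}$. Every high cluster containing $z'$ contains $C_{a_0}$, so it is counted in $O(K_1,K_2)$. The low clusters containing $z'$ weigh at most $\varepsilon d$, by (4.4). The clusters that meet $K_2$ and avoid $z'$ weigh at most $\operatorname{st}(K_2)$, by (4.2). Hence $P_v(K_2,b)-O(K_1,K_2)\le\varepsilon d$, and (7) follows.

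Now draw $K_1$ and $K_2$ independently from optimal distributions for $\Phi_v^{N+\Delta}(S_1)$ and $\Phi_v^{N+\Delta}(S_2)$. Let $\rho_a^i$ be the probability that $a$ meets $K_i$. By (4.3), a short set meets at most $1+3M^2\le\Delta$ clusters of each high level. So the $\rho_a^i$ sum to at most $\Delta$ on such a level. Define
$$b_a^1=b_a+(1-b_a)\rho_a^2\quad(a\text{ high},\ a\notin S_1),\qquad b_a^2=b_a+(1-b_a)\rho_a^1\quad(a\text{ high},\ a\in S_1),$$
and let all other entries of $b^1$ and $b^2$ equal those of $b$. No entry of $b^i$ in $S_i$ has been raised, so $b^i\in B_{N+\Delta}(S_i)$. By optimality and (6),
$$\begin{aligned}
\Phi_v^{N+\Delta}(S_1)+\Phi_v^{N+\Delta}(S_2)&\le\mathbb E\,P_v(K_1,b^1)+\mathbb E\,P_v(K_2,b^2)+2\varepsilon d\\
&=\mathbb E\bigl[P_v(K_1,b)+P_v(K_2,b)-O(K_1,K_2)\bigr]+2\varepsilon d.
\end{aligned}$$
Apply (7) and $\max_KP_v(K,b)\le\Phi_v^N(S_1\cup S_2)$. □

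### 4.2. The depth of the game

The last step of the next proof is the standard construction of a decision tree from certificates (see [4]).

**Lemma 5.** *As a function on subsets of $\mathcal C$, every $\Phi_v^N$ has depth $D$.*

**Proof.** For $v\in R$, the function is additive. Let $v\notin R$, let $z$ be a nearest terminal, and put $d=d_v$, $\tau_a=\tau_a(d)$ and $\bar\theta=4d/\varepsilon$. We restrict the game to short sets. They satisfy $\operatorname{st}(K+z)\le\bar\theta$.

On a level with $\theta_j>\bar\theta$, every short set meets exactly the clusters containing $z$, by (4.3). The constraints on $b$ do not couple different levels. Hence these levels contribute an additive function of $S$.

Let $\Phi'$ be the value of the game on the remaining levels. It is nondecreasing in $S$. On these levels $\varepsilon\theta_a/8\le d/2$, so
$$\tau_a<w_a\ \Longrightarrow\ \tau_a\ge\eta d.\tag{8}$$

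(I) *For every $S$ there is a set $Q_0(S)$, disjoint from $S$ and of size at most $D_0$, such that $\Phi'(S')\le\Phi'(S)$ whenever $S'\cap Q_0(S)=\emptyset$.*

Take an optimal $b$ for $S$. If $\tau_a=w_a$, setting $b_a=0$ increases no payoff. By (8), we may thus assume that $b$ is supported on levels with $\eta d<\theta_j\le\bar\theta$. There are at most $L$ such levels. The set $Q_0(S)=\{a:b_a>\varepsilon\}$ has at most $LN^*/\varepsilon=D_0$ elements and is disjoint from $S$. If $S'$ avoids it, then $b\in B_N(S')$.

(II) *For every $S$ there is a set $Q_1(S)$ of size at most $D_1$ such that $\Phi'(S')\ge\Phi'(S)$ whenever $S'$ agrees with $S$ on $Q_1(S)$.*

Take an optimal distribution for $S$, and let $\rho_a$ be the probability that $a$ meets $K$. The expected payoff is a constant plus $\sum_ab_a(\tau_a-w_a\rho_a)$. Put $Q_1(S)=\{a:w_a\rho_a>\tau_a\}$. The minimum of the expected payoff over $B_N(S')$ is attained with $b=0$ outside $Q_1(S)$. So it depends only on $S'\cap Q_1(S)$, which gives the inequality. By (4.2) and (4.4), $\sum_aw_a\rho_a\le2\bar\theta$. By (8), each member of $Q_1(S)$ contributes more than $\eta d$ to this sum. Hence $|Q_1(S)|\le8/(\varepsilon\eta)$.

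To evaluate $\Phi'(S)$, start with the set $S^+$ of all clusters. In each of $D_0$ rounds, inspect $Q_1(S^+)$ and delete from $S^+$ the clusters found to be outside $S$. Then output $\Phi'(S^+)$.

We always have $S\subseteq S^+$, so $\Phi'(S^+)\ge\Phi'(S)$, and equality persists once it holds. If the inequality is strict, then $Q_1(S^+)$ contains an element of $Q_0(S)\cap S^+$. Otherwise (I) and (II) would give
$$\Phi'(S^+)\le\Phi'(S^+\setminus Q_0(S))\le\Phi'(S).$$
That element is deleted in the current round. By (I), equality therefore holds after $D_0$ rounds. At most $D_0D_1$ positions have been inspected. □

### 4.3. Comparison of the values

**Lemma 6.** *Let $k\ge M^{12}$. Consider a $k$-branching flow on any label set $\Gamma$, with load $x$ and label flows $y^\gamma$. For every map $\sigma:\mathcal C\to\Gamma$,*
$$(1-\varepsilon)\sum_{a\in\mathcal C}w_a\operatorname{ex}(y^{\sigma(a)},C_a)\le(1+9\varepsilon)\,cx.$$

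**Proof.** Regard each $\Phi_v^N$ as a function of $S\subseteq\Gamma$ by evaluating it at $\sigma^{-1}(S)$. Preimages preserve unions and disjointness, so Lemmas 3–5 still apply. Define
$$\Psi_v=\varepsilon\sum_{i=2}^{M+1}\Phi_v^{i\Delta}-7\varepsilon d_v.$$

For an arc $e=[u,v]$,
$$(1+9\varepsilon)c_e+\Psi_u-\Psi_v=\varepsilon\sum_{i=2}^{M+1}\bigl[(1+2\varepsilon)c_e+\Phi_u^{i\Delta}-\Phi_v^{i\Delta}\bigr]+7\varepsilon\,[c_e+d_v-d_u].$$
Every bracket is nonnegative and has depth $2D$. Lemma 1 and (5) give $\langle f_e,\Psi_v-\Psi_u\rangle\le(1+9\varepsilon)c_ex_e$. Summing over the arcs, we obtain
$$\sum_{v\in V}\Bigl(\sum_{e\in\delta^-(v)}\langle f_e,\Psi_v\rangle-\sum_{e\in\delta^+(v)}\langle f_e,\Psi_v\rangle\Bigr)\le(1+9\varepsilon)\,cx.\tag{9}$$

For $v\notin R$ and disjoint $S,S'$,
$$\begin{aligned}
\Psi_v(S\cup S')-\Psi_v(S)-\Psi_v(S')={}&\varepsilon\sum_{i=1}^M\bigl[\Phi_v^{i\Delta}(S\cup S')+3\varepsilon d_v-\Phi_v^{(i+1)\Delta}(S)-\Phi_v^{(i+1)\Delta}(S')\bigr]\\
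&+\varepsilon\bigl[4d_v+\Phi_v^{N^*}(S\cup S')-\Phi_v^{\Delta}(S\cup S')\bigr].
\end{aligned}$$
The brackets are nonnegative by Lemmas 4 and 3(b), and each has depth $3D$. By (2) and Lemma 1, the term of $v$ in (9) is nonnegative.

For a terminal $z$, we have $\Psi_z(S)=(1-\varepsilon)\sum_{a:\,z\in C_a}w_a[\sigma(a)\in S]$. Its term in (9) is therefore $(1-\varepsilon)\sum_{a:\,z\in C_a}w_a\operatorname{ex}(y^{\sigma(a)},z)$. Summing over $z$ proves the lemma. □

**Theorem 7.** *If $k\ge\varepsilon^{-12}$, then $v(LP_{B^k})\ge(1-11\varepsilon)\,v(LP_H)$. Consequently, for all $k\ge2$ and all instances,*
$$v(LP_{B^k})\ge\bigl(1-O(k^{-1/12})\bigr)\,v(LP_H).$$

**Proof.** Choose $\sigma(a)\in C_a$. Since $y^{\sigma(a)}$ is a unit flow from $z_1\notin C_a$ to $\sigma(a)$, its excess in $C_a$ is one. Lemma 6 and (4.1) give
$$cx\ge\frac{1-\varepsilon}{(1+9\varepsilon)(1+\varepsilon)}\,v(LP_H)\ge(1-11\varepsilon)\,v(LP_H).\qquad\square$$

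## 5. A formulation of polynomial size

The size of $LP_{B^k}$ has $k$ in the exponent of $r$. In this section, we remove it by replacing terminals with colors, in the spirit of color coding [1]. An arc of a tree may serve too many terminals for them to receive distinct colors. We therefore follow each commodity over only a part of its path, and allow small corrections to the flow equations.

### 5.1. The hashed formulation

Let $p$ be a prime with $r\le p\le2r$. For $\alpha,\beta\in\{0,\dots,p-1\}$, put $h_{\alpha\beta}(z_i)=(\alpha i+\beta)\bmod p$. Let
$$J=\lceil\log_2p\rceil+1,\qquad m=J\,2^{M^3+M},\qquad q=m^2,\qquad k=M^{12}.$$

Each pair $(\alpha,\beta)$ defines a *ranking* $\pi$, in which $\pi(t)$ is the least $j\ge0$ with $h_{\alpha\beta}(t)<2^j$. There are at most $J$ ranks. Put
$$U_t^\pi=\{s\in R_1\setminus\{t\}:\pi(s)\le\pi(t)\}.$$
Each pair with $\alpha\ne0$ also defines a *coloring* $\chi=h_{\alpha\beta}\bmod q$. Under a random coloring, two distinct terminals have the same color with probability at most $1/q$ [7].

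In the following program, $\pi$ ranges over the rankings, $\chi$ over the colorings, and $t$ over $R_1$. For each pair $(\pi,\chi)$ there is a $k$-branching flow on $\Gamma=\{0,\dots,q-1\}$, with load $x^{\pi\chi}$ and label flows $y^{\pi\chi,\gamma}$.

$$\boxed{LP_{B(\varepsilon)}}\qquad cX\to\min,$$
$$(x,y,\check y)\text{ is feasible for }LP_{F^2},\qquad x_{uv}+x_{vu}\le X_{uv},\tag{10.1}$$
$$\sum_\chi\bigl(x^{\pi\chi}_{uv}+x^{\pi\chi}_{vu}\bigr)\le(1+\varepsilon)X_{uv}\qquad(uv\in E),\tag{10.2}$$
$$0\le\varphi^{\pi t}_{uv}\le4\varepsilon^2X_{uv}\qquad([u,v]\in A),\tag{10.3}$$
$$Y^{\pi t}=\varphi^{\pi t}+\sum_\chi y^{\pi\chi,\chi(t)},\tag{10.4}$$
$$\operatorname{ex}(Y^{\pi t},v)\in\begin{cases}\{1\}&(v=t),\\ [-\varepsilon^2,0]&(v\in U_t^\pi),\\ (-\infty,0]&(v=z_1),\\ \{0\}&(\text{otherwise}).\end{cases}\tag{10.5}$$

Thus commodity $t$ travels on its color, apart from a small correction $\varphi^{\pi t}$. It is supplied by the root and, in small amounts, by terminals of no greater rank.

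### 5.2. Validity

We use the theorem of Borchers and Du [2] in the following form. In every network with nonnegative costs, there is a spanning hypertree on $R$ whose hyperedges $K$ have at most $2^M$ terminals and satisfy $\sum_K\operatorname{st}(K)\le(1+1/M)\operatorname{st}(R)$.

**Lemma 8.** *$LP_{B(\varepsilon)}$ is a relaxation.*

**Proof.** Let $X$ be the incidence vector of a Steiner tree $T$. Constraint (10.1) holds by [18]. Fix $\pi$, and write $U_t=U_t^\pi$. We construct the other variables at random and take expectations.

(I) *Components.* Let $T[K]$ be the minimal subtree of $T$ containing $K$. Apply the theorem of Borchers and Du to $T$ with arbitrary nonnegative costs. By the minimax theorem, there is a random spanning hypertree, with hyperedges of size at most $2^M$, in which every edge of $T$ lies in at most $1+\varepsilon$ of the trees $T[K]$ in expectation.

Root the hypertree at $z_1$. Each hyperedge has a *top* terminal, and its other members are *children* of the top. Ancestors and descendants refer to this structure and include the terminal itself.

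(II) *Origins.* For $t\in R_1$, visit its ancestors $z\ne z_1$ from $t$ upwards, and make a list. At $z$, enter the following:

- $z$ itself, if $z\in U_t$;
- for each hyperedge with top $z$ that has a child which is not an ancestor of $t$ but has a descendant in $U_t$, one such descendant.

Let $s_1,s_2,\dots$ be the entries, where $s_i$ is entered at $o_i$. The entries are distinct members of $U_t$. The hypertree paths from $s_i$ to $o_i$ use pairwise disjoint sets of hyperedges.

Choose $\omega$ uniformly from $\{1,\dots,M^2\}$, independently of the hypertree. The *origin* $o(t)$ is $o_\omega$ if the list has at least $\omega$ entries, and $z_1$ otherwise. For $\ell\in R_1$, let $\Lambda(\ell)$ consist of the descendants $t$ of $\ell$ whose origin is a proper ancestor of $\ell$.

We claim that $|\Lambda(\ell)|\le J2^{M^3}$. Fix a rank $j$ that occurs in $\Lambda(\ell)$, and let $U$ be the set of terminals in $R_1$ of rank at most $j$. Walk down from $\ell$ at random. At a terminal $z$, choose uniformly among the following options: move to a child that has a descendant in $U$, or stop if $z\in U$.

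Let $t\in\Lambda(\ell)$ have rank $j$, so that $U=U_t+t$. If the list of $t$ has $i$ entries at $z$, then there are at most $1+(2^M-1)i\le2^{Mi}$ options at $z$. Fewer than $\omega\le M^2$ entries are made from $t$ up to and including $\ell$. So the walk stops at $t$ with probability at least $2^{-M^3}$. There are thus at most $2^{M^3}$ such terminals of each rank, which proves the claim.

(III) *Colors.* For a hyperedge $K$, let $\Lambda(K)$ be the union of the disjoint sets $\Lambda(\ell)$ over its children. Then $|\Lambda(K)|\le m$, so at least half of the colorings are injective on $\Lambda(K)$. Choose $\chi_K$ uniformly among these. For $t\notin\Lambda(K)$,
$$\Pr\bigl[\chi_K(t)\in\chi_K(\Lambda(K))\bigr]\le2m/q\le\varepsilon^2.\tag{11}$$

Orient $T[K]$ away from the top of $K$. Give each arc the colors of the sets $\Lambda(\ell)$, for the children $\ell$ of $K$ reached through it. By injectivity, this defines a branching flow as in Section 2.2. Add it to the branching flow indexed by $(\pi,\chi_K)$. By (I), (10.2) holds in expectation.

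(IV) *Corrections.* Fix $t$. If $t\in\Lambda(K)$, the color $\chi_K(t)$ flows in $T[K]$ from the top to the child that is an ancestor of $t$. These paths form a walk from $o(t)$ to $t$.

If $t\notin\Lambda(K)$, this color flows along a path in $T[K]$ only in the event of (11). In that case, add the reverse path to $\varphi^{\pi t}$. If $o(t)\ne z_1$, also add a walk from $s_\omega$ to $o_\omega$. This walk uses one path in $T[K]$ for each hyperedge $K$ between these two terminals.

Now $Y^{\pi t}$ has the excesses of a unit flow to $t$ from $z_1$ or from $s_\omega$. A given terminal equals $s_\omega$ with probability at most $\varepsilon^2$, so (10.5) holds in expectation. Given the hypertree, each hyperedge contributes a path of either kind with probability at most $\varepsilon^2$. The expected correction on an arc of $T$ is therefore at most $2\varepsilon^2(1+\varepsilon)$, and it is zero outside $T$. This gives (10.3). □

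### 5.3. Comparison with the hypergraphic relaxation

Let $\nu_a^\pi$ be the number of terminals of least rank in $C_a$.

**Lemma 9.** *Some ranking satisfies $\sum_aw_a\min\{1,\varepsilon^2\nu_a^\pi\}\le5\varepsilon\sum_aw_a$.*

**Proof.** It suffices to show that $\Pr[\nu_a^\pi>4M]\le\varepsilon$ for a random ranking. We may assume $|C_a|>4M$. Let $Z_j$ count the $t\in C_a$ with $h_{\alpha\beta}(t)<2^j$. The expectation of $Z_j$ starts at a value of at most one, at most doubles with each step, and ends at $|C_a|$. So $M\le\mathbb EZ_j\le2M$ for some $j$.

The hash values are pairwise independent, so $\operatorname{Var}Z_j\le\mathbb EZ_j$. By Chebyshev's inequality, $0<Z_j<4M$ with probability at least $1-\varepsilon$. In that event $\nu_a^\pi\le Z_j$. □

**Lemma 10.** *For each cluster $a$, let $\varphi^a$ be an arc vector with $0\le\varphi_{uv}^a\le X_{uv}$ and with zero excess at nonterminals. Then $\sum_aw_a\operatorname{ex}(\varphi^a,C_a)\le8\,cX$.*

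**Proof.** Regard every edge as a segment whose length is its cost. Let $\psi_a$ be $1$ at distance at most $\theta_a/4$ from $C_a$, be $0$ at distance at least $\theta_a/2$, and be linear in the distance in between. By (4.3), terminals outside $C_a$ have distance at least $\theta_a$ from $C_a$. So $\psi_a$ agrees on $R$ with the indicator of $C_a$, and
$$\operatorname{ex}(\varphi^a,C_a)=\sum_{[u,v]\in A}\varphi_{uv}^a(\psi_a(v)-\psi_a(u))\le\sum_{uv\in E}X_{uv}\,|\psi_a(v)-\psi_a(u)|.$$

Consider a point of an edge at distance $d$ from $R$, and fix a terminal nearest to it. Except at finitely many points, $\psi_a$ has nonzero slope there only if $C_a$ contains this terminal and $2d<\theta_a<4d$. By (4.4), these clusters weigh at most $4d$ in total. Each of their slopes has absolute value at most $4/\theta_a\le2/d$. Integration along the edge gives $\sum_aw_a|\psi_a(v)-\psi_a(u)|\le8c_{uv}$. □

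**Theorem 11.** *The relaxation $LP_{B(\varepsilon)}$ has size $2^{O(\varepsilon^{-15})}r^5|E|$, and on every instance*
$$v(LP_{B(\varepsilon)})\ge\max\{v(LP_{F^2}),\ (1-18\varepsilon)\,v(LP_H)\}.$$

**Proof.** The size is dominated by at most $p^4$ branching flows, each of size $O(|E|(3q+3)^k)$. We have $(3q+3)^k=2^{O(M^{15})}J^{2k}$. Moreover, $(J/2)^{2k}\le(2k)!\,e^{J/2}$ gives
$$J^{2k}\le(4k)^{2k}2^J\le8r\,(4k)^{2k}.$$
This proves the size bound. The first lower bound follows from (10.1).

For the second, take a feasible solution and the ranking $\pi$ of Lemma 9. Choose a terminal $t_a$ of least rank in each $C_a$. Then $|C_a\cap U_{t_a}^\pi|=\nu_a^\pi-1$. By (10.5), the excess of $Y^{\pi t_a}$ in $C_a$ is at least $1-\varepsilon^2\nu_a^\pi$. It is also nonnegative, since no vertex outside $C_a$ has positive excess. Hence
$$\sum_aw_a\operatorname{ex}(Y^{\pi t_a},C_a)\ge(1-5\varepsilon)\sum_aw_a.$$
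By (10.4) and (10.5), the corrections have zero excess at nonterminals. Lemma 10 and (10.3) give
$$\sum_aw_a\operatorname{ex}(\varphi^{\pi t_a},C_a)\le32\varepsilon^2cX.$$

Apply Lemma 6 to the branching flow indexed by $(\pi,\chi)$, with $\sigma(a)=\chi(t_a)$, and sum over $\chi$. With (10.2) and (10.4), we obtain
$$(1-\varepsilon)\Bigl((1-5\varepsilon)\sum_aw_a-32\varepsilon^2cX\Bigr)\le(1+9\varepsilon)(1+\varepsilon)\,cX.$$
Thus $(1+11\varepsilon)\,cX\ge(1-6\varepsilon)\sum_aw_a$, and (4.1) completes the proof. □

**Corollary 11.1.** *There is a relaxation of size $O(n^8)$ that is at least as strong as $LP_{F^2}$ and has value at least $(1-O((\log n)^{-1/15}))\,v(LP_H)$. Its integrality gap is below $1.39$ on all instances, and is at most $\ln4+O((\log n)^{-1/15})$.*

**Proof.** Take $M=\max\{M_0,\lfloor\kappa(\log n)^{1/15}\rfloor\}$, where the constant $\kappa>0$ is so small that the factor $2^{O(M^{15})}$ is $O(n)$. By [13], the gap is at most $\ln4/(1-18\varepsilon)$. □

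## 6. Limits of small relaxations

In this section, we show that the loss in Corollary 11.1 cannot be avoided. We use two results of Braun, Fiorini, Pokutta and Steurer [3].

- Suppose a relaxation has size $s$. Any matrix of slacks of its valid inequalities in $X$, evaluated at Steiner trees, has nonnegative rank at most $s+1$.
- A nonnegative matrix indexed by $a,b\in\{0,1\}^m$, with entry $2$ when $a\cdot b=0$ and entry $1$ when $a\cdot b=1$, has nonnegative rank $2^{\Omega(m)}$.

The use of expensive pendant edges to make $LP_H$ exact comes from the hardness proof in [13].

**Theorem 12.** *For all sufficiently small $\zeta>0$ and all $n\ge2\zeta^{-1/2}$, there are a graph with $n$ vertices and a terminal set with the following property. Every relaxation whose value is at least $(1-\zeta)\,v(LP_H)$ for all costs has size $2^{\Omega(\zeta^{-1/4})}$.*

**Proof.** Put $m=\lfloor(2\zeta)^{-1/4}\rfloor$ and $r=\binom m2+1$. We may use zero costs, since the assumed inequality extends to them by continuity.

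(I) *The core.* It has terminals $z_1$ and $t_{ij}$ $(1\le i<j\le m)$, and nonterminals $u_1,\dots,u_m$. For $a\in\{0,1\}^m$, define costs $c_a$ as follows:

- $z_1u_i$ costs $a_i$;
- $u_it_{ij}$ and $u_jt_{ij}$ cost $1$;
- $z_1t_{ij}$ costs $1+2a_ia_j$.

Any two terminals have distance at most $4$. Write $|a|=\sum_ia_i$.

Orient a Steiner tree away from $z_1$. Suppose it omits $\ell$ of the vertices $u_i$ with $a_i=1$. Counting entering arcs shows that its cost is at least
$$\binom m2+|a|-\ell+2\binom\ell2\ge\binom m2+|a|-1.$$

For $b\in\{0,1\}^m$, form a tree $T_b$ as follows. Join $u_i$ to $z_1$ if $b_i=0$. Join $t_{ij}$ to one of $u_i,u_j$ that is present, or to $z_1$ if neither is. For $m\ge3$, the choices can be made so that no $u_i$ is a leaf. Then
$$c_a(T_b)=\binom m2+|a|-1+(1-a\cdot b)^2.$$

(II) *Pendant edges.* Attach a new terminal to each core terminal by an edge of cost $4r$, and make the core terminals nonterminals. Extend every $T_b$ by these edges. The graph has $m+2r\le2m^2\le n$ vertices. Pad it to $n$ vertices with pendant nonterminals on edges of cost zero.

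Put $\lambda=\operatorname{st}(R)/(r-1)$. Then $\lambda\ge4r+4$. Adding one terminal to a set of at least two terminals raises $\operatorname{st}$ by at most $4r+4$. Hence, for $|K|\ge2$,
$$\operatorname{st}(K)\ge\operatorname{st}(R)-(r-|K|)\lambda=(|K|-1)\lambda.$$
By (3.1),
$$v(LP_H)\ge\operatorname{st}(R)\ge h_a:=4r^2+\binom m2+|a|-1.$$

(III) *Slacks.* Since $h_a\le2m^4\le1/\zeta$, every feasible $X$ satisfies $c_aX\ge(1-\zeta)h_a\ge h_a-1$. The slack of the inequality $c_aX\ge h_a-1$ at $T_b$ is $1+(1-a\cdot b)^2$. By the two results from [3], the size is $2^{\Omega(m)}$. □

**Corollary 12.1.** *For every family of relaxations of polynomial size and all sufficiently large $n$, there is an instance with $n$ vertices on which the value is at most $(1-\Omega((\log n)^{-4}))\,v(LP_H)$.*

**Proof.** Apply Theorem 12 with $\zeta=(C\log n)^{-4}$, where the constant $C$ is large compared with the degree of the size bound. □

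## 7. Conclusion

### 7.1. A hierarchy of relaxations

Together with [18,19], our results give
$$v(LP_{\vec T})\le v(LP_C)\le\min\{v(LP_{F^2}),\,v(LP_H)\},$$
$$\max\{v(LP_{F^2}),\,(1-18\varepsilon)\,v(LP_H)\}\le v(LP_{B(\varepsilon)})\le\operatorname{st}(R).$$
The smallest worst-case relative loss against $LP_H$ that a relaxation of polynomial size can achieve lies between $\Omega((\log n)^{-4})$ and $O((\log n)^{-1/15})$. A flow relaxation attains the upper bound.

### 7.2. Remarks

Theorems 7 and 11 compare optimal values instance by instance. Every bound on the integrality gap of $LP_H$, in general or for a class of instances, therefore carries over to the new relaxations up to the stated factors.

The constants in the proofs are far too large for computation, and the guarantee of Theorem 7 is void for small $k$. The exact exponent of $\log n$ in the optimal loss remains open, as does the exact rate at which $LP_{B^k}$ approaches the hypergraphic bound.
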